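\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\esp}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\card}{card}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\sca}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Negative Moments of the Decoupled Gaussian Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

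\maketitle

\begin{abstract}
We give two-sided estimates for the negative moments and the small ball probabilities of the Euclidean norm of a vector valued decoupled Gaussian chaos of any order. They involve only the distances from the coefficient tensor to the tensors of given partition rank. The bounds match up to constants (as factors, and in the order of the moment, the radius and the exponent) which depend only on the order of the chaos. They follow from a two-sided estimate of the logarithm of the Fourier transform of a decoupled chaos, valid at every frequency.
\end{abstract}

\section{Introduction}

Lata{\l}a~\cite{latala} determined, up to constants depending only on $d$, the moments of order $p\geq2$ of the decoupled Gaussian chaos
\[ Z=\sum a_{n_1,\dotsc,n_d}\, g_{n_1,1}\dotsb g_{n_d,d}, \]
where the $g_{n,i}$ are independent standard Gaussian variables. Given the first $d-1$ families of variables, $Z$ is Gaussian with standard deviation
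\[ W=\Bigl(\sum_{n_d}\Bigl(\sum_{n_1,\dotsc,n_{d-1}} a_{n_1,\dotsc,n_d}\, g_{n_1,1}\dotsb g_{n_{d-1},d-1}\Bigr)^2\Bigr)^{1/2}, \]
so his theorem also describes the large values of $W$. This article is about its small values. The question is suggested by Lehec's proof~\cite{lehec} of Lata{\l}a's theorem. The chaining argument given there rests on a lower bound for the probability of a ball, for the semi-norm that defines $W$, at a radius of the order of the mean or larger \cite[Lemma~10]{lehec}. We ask for the true size of the centered balls at all radii, and for the corresponding extension of Lata{\l}a's formula to the moments of $W$ of \emph{negative} order.

When $d=2$ everything can be read from the singular values $s_j$ of the matrix $a$, because
\begin{equation}\label{order2}
\esp \E^{\I tZ}=\esp \E^{-t^2W^2/2}=\prod_j(1+t^2s_j^2)^{-1/2}.
\end{equation}
For $d\geq3$ there is no such diagonalization, and the norms used by Lata{\l}a cannot replace it. For instance, if $a$ is diagonal with $N$ non-zero entries, however small some of them may be, then $\esp W^{-p}$ is finite exactly when $p<N$.

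The right parameters turn out to be the Hilbert--Schmidt distances $\delta_r$ from $a$ to the tensors of partition rank at most $r$. We show that $(\esp W^{-p})^{-1/p}$ behaves like the geometric mean
\[ (\delta_0\,\delta_1\dotsb\delta_{m-1})^{1/m},\qquad m\text{ of the order of }p, \]
and we give the matching estimate of $\log\prob(W\leq\epsilon)$. We also show that \eqref{order2} survives in every order, up to constants in the exponent: one has to split $a$ in the best way, depending on $t$, as a sum of tensors, each of which is treated as a matrix. All constants depend on $d$ alone. They are large, and we do not try to optimize them.

The earlier estimates that we know for $d\geq3$ are of two kinds. Some hold for all tensors, with an exponent dictated by the worst one. This is the case of the Carbery--Wright inequality~\cite{cw}, of the Fourier decay proved by Glazer and Mikulincer~\cite{gm}, and of the small ball bound of Hu and Paouris~\cite{hp}, who also obtain a much better bound for projections onto random subspaces. Others show that poor anti-concentration requires some structure, see Kane~\cite{kane}. In this direction Herry, Malicet and Poly~\cite{hmp} prove that along an asymptotically normal sequence in a fixed chaos, each negative moment of the norm of the gradient is eventually bounded. None of these results gives the order of magnitude for a given tensor. For Gaussian vectors, on the other hand, two-sided estimates are available even for general norms, see Mourtada~\cite{mourtada}.

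Over a finite field, the analogue of $-\log\esp\E^{\I Z}$ is the analytic rank of Gowers and Wolf~\cite{gw}. Its equivalence with the partition rank was proved by Cohen and Moshkovitz~\cite{cm} for large fields and by Chen and Ye~\cite{cy} for all finite fields. For infinite fields there are similar statements with a codimension in place of the analytic rank~\cite{bl}. Those theorems concern the exact rank, and correspond in our setting to the limit $t\to\infty$ for a fixed tensor. Here the difficulty is to control the error of approximation at every scale, with no loss depending on the dimension or on the rank. Our proof does not use these algebraic results.

Let us indicate the ideas that we borrow. We rescale the tensor by minimizing a sum of log-determinants, and for $d=3$ this is close to Derksen's $G$-stable rank~\cite{derksen}. Working modulo a regular family of forms of lower degree is a classical strategy in algebra, see e.g.~\cite{ah}. The passage to subspaces of small codimension is in the spirit of~\cite{akz}. Lastly, representing a new variable of higher degree by a normalized sum of many monomials is a known device, used for example by Jones~\cite{jones}.

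\section{Notations, statement of the results}
\subsection{Tensor products, partition rank}

We mostly keep the notations of~\cite{lehec}. Let $d=k+1\geq2$, let $[d]=\{1,\dotsc,d\}$ and let $E_1,\dotsc,E_d$ be finite dimensional Euclidean spaces. For $I\subset[d]$ we write $E_I$ for the Euclidean tensor product of the $E_i$, $i\in I$, and $x_I=\bigotimes_{i\in I}x_i$. All Euclidean norms, including the Hilbert--Schmidt norm, are denoted by $\abs{\cdot}$, and $\norm{\cdot}$ is the operator norm. If $A\in E_{[d]}$ and $x\in E_I$, then $\sca{A,x}\in E_{[d]\setminus I}$ is the contraction of $A$ by $x$, and $s^I_1(A),s^I_2(A),\dotsc$ are the singular values of the map $x\mapsto\sca{A,x}$. By default $A$ is seen as a map from $E_{[k]}$ to $E_d$.

A \emph{positive} operator is a symmetric positive semi-definite one, and $\preceq$ is the associated order. An operator on $E_J$ acts on $E_I$ for $I\supset J$ by tensorization with the identity, but its determinant is always computed on $E_J$. The partial trace over $E_J$ is denoted by $\tr_J$. We shall use the standard inequalities
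\begin{equation}\label{logdet}
\det(\id+H+H')\leq\det(\id+H)\det(\id+H'),\qquad
\log\det(S+H)\leq\log\det S+\tr(S^{-1}H),
\end{equation}
valid for positive $H,H',S$ with $S$ invertible. The letters $c,C$ stand for positive constants depending only on $d$, which may change from one occurrence to the next.

The \emph{partition rank}~\cite{naslund} of $B\in E_{[d]}$ is the least $r$ such that
\begin{equation}\label{prank}
B=\sum_{j=1}^r u_j\otimes v_j,\qquad u_j\in E_{I_j},\quad v_j\in E_{[d]\setminus I_j},\quad \emptyset\neq I_j\subset[k].
\end{equation}
The set $I_j$ may depend on $j$. Given $A\in E_{[d]}$, we let
\[ \delta_r=\inf\bigl\{\abs{A-B};\ B\text{ has partition rank at most }r\bigr\},\qquad
\mu_m=(\delta_0\dotsb\delta_{m-1})^{1/m}. \]
The sequence $(\delta_r)$ is non-increasing, starts at $\delta_0=\abs A$, and is eventually zero.

\subsection{Negative moments of the Gaussian chaos}

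Let $X_1,\dotsc,X_d$ be independent standard Gaussian vectors of $E_1,\dotsc,E_d$, and let
\[ Z=\sca{A,X_{[d]}},\qquad W=\abs{AX_{[k]}}. \]
Our main result is the following, with the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{main}
For every $A\in E_{[d]}$ and every $p\geq1$,
\begin{equation}\label{moments}
c\,\mu_{\lceil Cp\rceil}\leq\bigl(\esp W^{-p}\bigr)^{-1/p}\leq C\mu_{\lceil cp\rceil}.
\end{equation}
Moreover, for every $\epsilon>0$,
\begin{equation}\label{balls}
c\prod_{r\geq0}\min\Bigl(1,\frac{c\epsilon}{\delta_r}\Bigr)^{C}\leq\prob(W\leq\epsilon)\leq\prod_{r\geq0}\min\Bigl(1,\frac{C\epsilon}{\delta_r}\Bigr)^{c}.
\end{equation}
\end{theorem}

We deduce it from an estimate of the Fourier transform of $Z$. Let
\begin{align*}
\alpha(A)&=-\log\esp\E^{\I Z}=-\log\esp\E^{-W^2/2},\\
\Psi(A)&=\min(1,\abs A^2)+\sum_{r\geq1}\log_+\frac{\delta_{r-1}}{\sqrt r},\\
L(A)&=\inf\Bigl\{\sum_I\sum_j\log\bigl(1+s^I_j(A_I)^2\bigr);\ A=\sum_IA_I\Bigr\},
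\end{align*}
where $I$ runs over the non-empty subsets of $[k]$ and $A_I\in E_{[d]}$.

\begin{theorem}\label{fourier}
For every $A\in E_{[d]}$,
\[ c\,\Psi(A)\leq\alpha(A)\leq C\,\Psi(A)\qquad\text{and}\qquad c\,L(A)\leq\alpha(A)\leq C\,L(A). \]
\end{theorem}

Applied to $tA$, this gives the order of magnitude of $\log\esp\E^{\I tZ}$ for every $t$. By \eqref{order2}, the second half compares $Z$ with a sum of independent chaoses of order two.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\kappa\geq1$, depending only on $d$, such that $\kappa^{-1}\Psi\leq\alpha\leq\kappa\Psi$, and put $\Lambda(\epsilon)=\sum_{r\geq0}\log_+(\delta_r/\epsilon)$. For all $t\geq0$,
\[ \E^{-\alpha(tA)}-\E^{-t^2\epsilon^2/2}\leq\prob(W\leq\epsilon)\leq\E^{t^2\epsilon^2/2-\alpha(tA)}. \]
Let $b=\E\sqrt\kappa$, let $n$ be the number of $r\geq0$ such that $\delta_r>b\epsilon$, and take $t=\sqrt{n/\kappa}/\epsilon$. The terms $r\leq n$ of $\Psi(tA)$ add up to at least $n+\Lambda(b\epsilon)$, hence
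\begin{equation}\label{upperball}
\prob(W\leq\epsilon)\leq\exp\bigl(-\Lambda(b\epsilon)/\kappa\bigr).
\end{equation}
Since $s^{2n}/n!\leq\E^{s^2}$ for all $n$, we have $\sum_{r\geq1}\log_+(s/\sqrt r)\leq s^2/2$. Letting $a=(2\kappa)^{-1/2}$ and $s=ta\epsilon$, we get
$\alpha(tA)\leq\kappa(1+\Lambda(a\epsilon))+t^2\epsilon^2/4$.
Choose now $t$ so that $t^2\epsilon^2/4=\kappa(1+\Lambda(a\epsilon))+1$. Then $\alpha(tA)\leq t^2\epsilon^2/2-1$, and
\begin{equation}\label{lowerball}
\prob(W\leq\epsilon)\geq\E^{-t^2\epsilon^2/2}\geq\exp\bigl(-4\kappa(1+\Lambda(a\epsilon))\bigr).
\end{equation}
This proves \eqref{balls}.

Let $m=\lceil2\kappa p\rceil$, and assume that $\mu_m>0$. As $\Lambda(\epsilon)\geq m\log(\mu_m/\epsilon)$, inequality \eqref{upperball} gives $\prob(bW\leq u\mu_m)\leq u^{2p}$ for $u\leq1$. So $\esp(bW/\mu_m)^{-p}\leq2$, which is the lower bound in \eqref{moments}. For the upper bound let $m=\lceil p/(8\kappa)\rceil$. If $m=1$ we simply use $\esp W^2=\mu_1^2$. Otherwise $4\kappa m\leq p$, and for $a\epsilon>\delta_{m-1}$ Markov's inequality and \eqref{lowerball} yield
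\[ \bigl(\esp W^{-p}\bigr)^{-1/p}\leq\epsilon\prob(W\leq\epsilon)^{-1/p}\leq\epsilon\,\E^{1+\Lambda(a\epsilon)/m}
=\frac{\E}{a}\prod_{r<m}\max(\delta_r,a\epsilon)^{1/m}. \]
It remains to let $a\epsilon$ decrease to $\delta_{m-1}$.
\end{proof}

\subsection{Two extensions}

For polynomials which are not decoupled, we obtain the best bounds that can be given in terms of the leading part.

\begin{corollary}
Let $X$ be a standard Gaussian vector of $\R^n$.
\begin{itemize}
\item[(i)] Assume that $E_1=\dots=E_k=\R^n$ and that $A$ is symmetric in its first $k$ indices. Then \eqref{balls} holds with $\prob(W\leq\epsilon)$ replaced by $\sup_h\prob(\abs{AX^{\otimes k}+h(X)}\leq\epsilon)$, where $h$ runs over the polynomial maps from $\R^n$ to $E_d$ of degree less than $k$.
\item[(ii)] If $A\in(\R^n)^{\otimes d}$ is symmetric and $h$ runs over the real polynomials of degree less than $d$, then
\[ \E^{-C\Psi(A)}\leq\sup_h\bigl\lvert\esp\exp\bigl(\I\sca{A,X^{\otimes d}}+\I h(X)\bigr)\bigr\rvert\leq\E^{-c\Psi(A)}. \]
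\end{itemize}
\end{corollary}

\begin{proof}
For (i), realize $X$ as $k^{-1/2}(X_1+\dots+X_k)$. The vectors $V_i=\sqrt kX_i-X$ are jointly independent of $X$, and given these vectors
\[ k^{k/2}AX_{[k]}=A\bigl((X+V_1)\otimes\dotsb\otimes(X+V_k)\bigr) \]
has the form $AX^{\otimes k}+h(X)$. So the supremum is at least $\prob(k^{k/2}W\leq\epsilon)$.

The converse is Weyl's differencing. Let $f(x)=Ax^{\otimes k}+h(x)$, let $X_i^0,X_i^1$ be independent copies of $X_i$, and set $X^\omega=k^{-1/2}\sum_iX_i^{\omega_i}$ for $\omega\in\{0,1\}^k$. The alternating sum of the $f(X^\omega)$ has the law of $k!\,(2/k)^{k/2}AX_{[k]}$. Applying the Cauchy--Schwarz inequality $k$ times,
\[ \prob\bigl(\abs{f(X)}\leq\epsilon\bigr)^{2^k}\leq\prob\bigl(\abs{f(X^\omega)}\leq\epsilon\text{ for all }\omega\bigr)\leq\prob(W\leq C\epsilon). \]
In case (ii) the same two arguments, with $d$ vectors, show that the supremum lies between $\exp(-\alpha(d^{d/2}A))$ and $\exp(-2^{-d}\alpha(d!\,(2/d)^{d/2}A))$. We conclude by Theorem~\ref{fourier}, since $L(A)\leq L(tA)\leq t^2L(A)$ for $t\geq1$.
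\end{proof}

The second extension uses the solution of the slicing problem by Klartag and Lehec~\cite{kl}, in its functional form (see~\cite{ball}): there is a universal $b\geq1$ such that an even log-concave density on $\R^m$ with identity covariance is bounded by $(b/\sqrt{2\pi})^m$.

\begin{corollary}
Theorem~\ref{main} remains true if $X_1,\dotsc,X_k$ are replaced by independent symmetric log-concave vectors with identity covariance.
\end{corollary}

\begin{proof}
Let $Y$ be such a vector and $M$ a linear map. In a suitable basis $\abs{MY}^2=\sum s_j^2Y_j^2$. Let
\[ a=-\log\esp\E^{-\abs{MY}^2/2},\qquad x=\sum\min(1,s_j^2),\qquad y=\sum\log_+s_j. \]
We claim that $a$ is equivalent to $x+y$, up to universal constants. By Pr\'ekopa's theorem, integrating out all coordinates but the $j$-th leaves an even unimodal function. A change of variable then shows that replacing some $s_j>1$ by $1$ decreases $a$ by at most $\log s_j$. With Jensen's inequality, this gives $a\leq y+x/2$.

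Conversely, the bound on the densities of the marginals of $Y$ gives
\begin{equation}\label{slicing}
a\geq\sum\log_+(s_j/b)\geq y-x\log b,
\end{equation}
so it is enough to show that $a\geq cx$. If $x\geq1$, then $M^*M$ dominates a convex combination of orthogonal projections $P$ of rank $\lfloor x\rfloor$. By Jensen's inequality and \eqref{slicing} for the map $\E bP$, each of them satisfies $\esp\exp(-\abs{PY}^2/2)\leq\exp(-\lfloor x\rfloor/(\E b)^2)$, and we conclude by convexity. If $x<1$, then $x=\esp\abs{MY}^2$, and $\prob(\abs{MY}^2\geq x/2)\geq c$ by Borell's lemma and the Paley--Zygmund inequality. The claim follows.

Thus $\esp\exp(-\abs{MY}^2/2)$ lies between $\psi^C$ and $\psi^c$, where $\psi$ is the same quantity for a Gaussian vector and $c\leq1\leq C$. Replacing the $k$ vectors one at a time and using Jensen's inequality, we see that $-\log\esp\exp(-t^2W^2/2)$ is still equivalent to $\alpha(tA)$. The proof of Theorem~\ref{main} uses only this and $\esp W^2=\abs A^2$.
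\end{proof}

The remaining sections prove Theorem~\ref{fourier}, through the three inequalities $\alpha\leq C\Psi$, $\Psi\leq CL$ and $L\leq C\alpha$. The last one is the main point.

\section{The Gaussian analytic rank}

Observe that $\alpha(A)\leq\abs A^2/2$ by Jensen's inequality. The first lemma is a Gaussian version of Lovett's subadditivity of the analytic rank~\cite{lovett}.

\begin{lemma}\label{subadd}
Let $\lambda=2^{d/2}$. Then $\alpha(A+B)\leq\alpha(\lambda A)+\alpha(\lambda B)$.
\end{lemma}

\begin{proof}
Let $(Y_i)$ be an independent copy of $(X_i)$. The vectors $(X_i\pm Y_i)/\sqrt2$ are independent and standard, so
\[ \E^{-\alpha(\lambda A)-\alpha(\lambda B)}=\esp\E^{\I f},\qquad f=\sca{A,(X+Y)_{[d]}}+\sca{B,(X-Y)_{[d]}}. \]
Fix $Y$. Then $f$ is affine in each $X_i$. Writing $f=\sca{u,X_1}+v$, where $u,v$ do not depend on $X_1$, we have
$\abs{\esp\E^{\I f}}\leq\esp\E^{-\abs u^2/2}=\esp\E^{\I\sca{u,X_1}}$.
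In other words we may delete the terms which do not contain $X_1$. After doing the same for $X_2,\dotsc,X_d$, only $\sca{A+B,X_{[d]}}$ is left.
\end{proof}

The terms of a decomposition \eqref{prank} may be much larger than their sum. It is important that their size plays no role in the next lemma.

\begin{lemma}\label{lowrank}
If $B$ has partition rank at most $r$ and $0<\theta\leq1$, then
\[ \alpha(B)\leq r\log(1/\theta)+k^2\theta^2\abs B^2/2. \]
\end{lemma}

\begin{proof}
Write $B$ as in \eqref{prank}. For $i=1,\dotsc,k$ in turn, let $P_i$ be the orthogonal projection of $E_i$ onto the span of the vectors $\sca{u_j,Y_{I_j\setminus\{i\}}}$ with $\max I_j=i$, and let
\[ Y_i=X_i-P_iX_i,\qquad Y_i'=Y_i+\theta P_iX_i. \]
Then $\sum\rk P_i\leq r$, and $\sca{u_j,Y_{I_j}}=0$ for every $j$, so that $BY_{[k]}=0$. Hence
\[ BY'_{[k]}=\theta\sum_{i=1}^kB\bigl(Y_1'\otimes\dotsb\otimes Y'_{i-1}\otimes P_iX_i\otimes Y_{i+1}\otimes\dotsb\otimes Y_k\bigr). \]
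In each term, the $j$-th factor is the image of $X_j$ by an operator of norm at most $1$ depending only on $X_1,\dotsc,X_{j-1}$. Integrating successively in $X_k,\dotsc,X_1$, we get $\esp\abs{BY'_{[k]}}^2\leq k^2\theta^2\abs B^2$.

Since $Y_j=Y_j'-P_jY_j'$, the vectors $Y_1',\dotsc,Y_{i-1}'$ determine $P_i$. Given these vectors, $Y_i'$ has density at most $\theta^{-\rk P_i}$ with respect to the standard Gaussian measure. Therefore
\[ \esp\exp\bigl(-\abs{BX_{[k]}}^2/2\bigr)\geq\theta^r\esp\exp\bigl(-\abs{BY'_{[k]}}^2/2\bigr), \]
and Jensen's inequality concludes.
\end{proof}

\begin{lemma}\label{easy}
We have $\alpha(A)\leq C\Psi(A)$ and $\Psi(A)\leq CL(A)$.
\end{lemma}

\begin{proof}
Let $\sigma_r=\delta_{r-1}/\sqrt r$, and let $n(t)$ be the number of $r\geq1$ such that $t\sigma_r\geq1$.

For the first inequality we may assume that $\abs A\geq1$, so that $n=n(1)\geq1$. We have $\sigma_r\geq\sqrt2$ for $r\leq n/2$, hence $n\leq C\Psi(A)$. Let $2^m\leq n<2^{m+1}$. For $0\leq j\leq m+1$ choose $B_j$, of partition rank less than $2^j$, such that
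\[ \abs{A-B_j}\leq2^{j/2+1}\max(1,\sigma_{2^j}). \]
In particular $B_0=0$. Repeated use of Lemma~\ref{subadd} gives
\[ \alpha(A)\leq\alpha\bigl(\lambda(A-B_{m+1})\bigr)+\sum_{j=0}^m\alpha\bigl(\lambda^{m-j+2}(B_{j+1}-B_j)\bigr). \]
The first term is at most $Cn$. The tensor $B_{j+1}-B_j$ has partition rank at most $2^{j+2}$ and norm at most $5\cdot2^{j/2}\sigma_{2^j}$. By Lemma~\ref{lowrank} with $1/\theta=\lambda^{m-j+2}\sigma_{2^j}$,
\[ \alpha(A)\leq Cn+C\sum_{j=0}^m2^j(m-j+1+\log\sigma_{2^j})\leq Cn+C\sum_{r\leq n}\log\sigma_r\leq C\Psi(A). \]

For the second inequality let $A=\sum A_I$, and list all the numbers $s_j^I(A_I)$ as $s_1\geq s_2\geq\dotsb$. Keeping the $r$ largest terms in the singular value decompositions shows that $\delta_r^2\leq2^k\sum_{j>r}s_j^2$. Moreover $n(t)\leq r+t^2\delta_r^2$ for all $r$, since $r<n(t)$ implies $t^2\delta_r^2\geq t^2\delta_{n(t)-1}^2\geq n(t)$. Thus
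\[ n(t)\leq2^k\sum_j\min(1,t^2s_j^2)\leq2^{k+1}\sum_j\frac{t^2s_j^2}{1+t^2s_j^2}. \]
Integrating on $(0,1)$ against $dt/t$, we obtain $\sum\log_+\sigma_r\leq2^k\sum\log(1+s_j^2)$. Finally $\min(1,\abs A^2)\leq2^k\sum\min(1,s_j^2)\leq 2^{k+1}\sum\log(1+s_j^2)$.
\end{proof}

To bound $\alpha$ from below we need a quantity which behaves well when the variables are subjected to additional linear constraints. Say that a centered Gaussian vector is \emph{admissible} for a subspace $V$ if its covariance is dominated by the orthogonal projection onto $V$.

\begin{definition}
We define $\rho(A)$ by induction on the order of $A$. If $A$ is a vector ($k=0$), then $\rho(A)=\abs A^2$. If $k\geq1$,
\[ \rho(A)=\inf_V\Bigl(\codim V+\sup_Y\esp\rho\bigl(\sca{A,Y}\bigr)\Bigr), \]
where $V$ is a subspace of $E_1$ and $Y$ is admissible for $V$.
\end{definition}

By induction $\sqrt\rho$ is $1$-Lipschitz, so the expectations make sense. Induction also gives
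\begin{equation}\label{rho}
\rho(tA)\leq t^2\rho(A)\quad(t\geq1),\qquad\rho\Bigl(\frac{A+B}2\Bigr)\leq\rho(A)+\rho(B).
\end{equation}
For the second inequality, intersect the subspaces chosen for $A$ and for $B$.

\begin{lemma}\label{gibbs}
We have $\sum_{n\geq1}\rho(2^{-n}A)\leq C\alpha(A)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the probability measure on $E_1\times\dotsb\times E_k$ whose density with respect to the Gaussian measure is proportional to $\exp(-\abs{Ax_{[k]}}^2/2)$, and let $\beta(A)=\int\abs{Ax_{[k]}}^2\,d\nu$. Let us prove that
\begin{equation}\label{rhobeta}
\rho(A)\leq6^k\beta(A).
\end{equation}
For $k=0$ both sides equal $\abs A^2$. Let $k\geq1$. Under $\nu$, given $x_2,\dotsc,x_k$, the vector $x_1$ is centered Gaussian with covariance $\Sigma=(\id+M^*M)^{-1}$, where $Mx_1=Ax_{[k]}$. Conditioning in this way, and then conditioning on $x_1$ instead, we find
\[ \beta(A)=\int\tr(\id-\Sigma)\,d\nu=\int\beta\bigl(\sca{A,x_1}\bigr)\,d\nu. \]
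Fix $\Sigma$ and let $V$ be the span of its eigenvectors with eigenvalue at least $1/2$. Then $\codim V\leq2\tr(\id-\Sigma)$. If $Y$ is admissible for $V$, there is an independent centered Gaussian vector $Y'$ such that $Y/\sqrt2+Y'$ and $Y/\sqrt2-Y'$ have covariance $\Sigma$. By \eqref{rho},
\[ \rho(A)\leq2\tr(\id-\Sigma)+4\esp_\nu\bigl(\rho(\sca{A,x_1})\,\big\vert\,x_2,\dotsc,x_k\bigr). \]
Integrating and using the induction hypothesis, we get $\rho(A)\leq(2+4\cdot6^{k-1})\beta(A)$, hence \eqref{rhobeta}.

Now $\beta(tA)=t\frac{d}{dt}\alpha(tA)$, so $\int_0^1\rho(tA)\,dt/t\leq6^k\alpha(A)$. The lemma follows, because $\rho(2^{-n}A)\leq4\rho(tA)$ for $2^{-n-1}\leq t\leq2^{-n}$.
\end{proof}

\section{Proof of Theorem~\ref{fourier}}

By Lemma~\ref{easy} it remains to show that $L(A)\leq C\alpha(A)$. If $k=1$ then $L=2\alpha$ by \eqref{order2}, so we assume that $k\geq2$. From now on $I$ and $J$ denote non-empty subsets of $[k]$.

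Here is the idea. One way to make $W$ small is to force some chaoses of lower order $\sca{u,X_I}$ to be small. We encode such constraints by positive operators $H_I$, charge each of them only for what the constraints of lower order do not already imply, and take the cheapest family. Its cost $\Phi(A)$ will satisfy $L\leq C\Phi$ and $\Phi\leq C\alpha$.

Consider the families of positive operators $H_I$ on $E_I$ such that
\[ H_{[k]}=A^*A,\qquad H_{\{i\}}\succeq\id\quad(i\in[k]). \]
Given such a family, let
\[ S_I=\sum_{\PP}\bigotimes_{J\in\PP}H_J, \]
where $\PP$ runs over the partitions of $I$. Let $R_I=\id$ if $I$ is a singleton, and $R_I=S_I-H_I$ otherwise. Then $\id\preceq R_I\preceq S_I$, and $R_I$ depends only on the $H_J$ with $J\subsetneq I$. For $J\subsetneq I$, the operator $S_J\otimes S_{I\setminus J}$ is the part of the above sum in which $J$ is a union of blocks, so
\begin{equation}\label{RS}
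S_J\otimes S_{I\setminus J}\preceq R_I\preceq\sum_{\emptyset\neq J'\subsetneq I}S_{J'}\otimes S_{I\setminus J'}.
\end{equation}
Let $\tau\in(0,1)$. Define weights by $w_k=1$ and $w_{j-1}=\tau w_j^2$, write $w_I=w_{\card I}$, and set
\begin{equation}\label{Phi}
\Phi(A)=\min_{(H_I)}\ \sum_Iw_I\bigl(\log\det S_I-\log\det R_I\bigr).
\end{equation}
The minimum is attained. Indeed all the terms are non-negative, and a bound on the sum gives, by induction on $\card I$, a bound on $R_I$, then on $\det S_I$, and then on $S_I$. Taking $H_{\{i\}}=\id$ and the other free operators equal to $0$, we see that $\Phi(A)\leq\abs A^2$.

The key step is the following trace estimate, which is proved in the last section.

\begin{lemma}\label{key}
There is $\tau$, depending only on $d$, such that for every $A$, every minimizer in \eqref{Phi} satisfies
\[ \tr\bigl(S_{[k]}^{-1}A^*A\bigr)\leq C\rho(A). \]
\end{lemma}

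We fix this value of $\tau$. Take a minimizer for $A$, and use the same operators $H_I$, $I\neq[k]$, for the tensor $2A$. This only adds $3A^*A$ to $S_{[k]}$, so by \eqref{logdet} and Lemma~\ref{key}
\[ \Phi(2A)\leq\Phi(A)+C\rho(A). \]
Apply this to $2^{-n}A$ and sum over $n\geq1$. Since $\Phi(2^{-n}A)\to0$, Lemma~\ref{gibbs} gives $\Phi(A)\leq C\alpha(A)$. The next lemma therefore completes the proof of Theorem~\ref{fourier}.

\begin{lemma}
We have $L(A)\leq C\Phi(A)$.
\end{lemma}

\begin{proof}
Fix a minimizer and write $\Phi=\Phi(A)$. For all $I$ we have $\log\det S_I-\log\det R_I\leq C\Phi$. Say that a positive operator on $E_I$ is \emph{tame} if it is dominated by a sum $G_1+\dots+G_m$ with $m\leq C$, where each $G_j$ is an operator on some $E_{J_j}$, $J_j\subset I$, satisfying
\begin{equation}\label{tame}
G_j\succeq\id,\qquad\log\det G_j\leq C\Phi.
\end{equation}
We show by induction on $\card I$ that $R_I$ and $S_I$ are tame, the constants being enlarged at each step. Because
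\begin{equation}\label{amgm}
G\otimes G'\preceq G^2\otimes\id+\id\otimes G'^2,
\end{equation}
a tensor product of tame operators is tame. By \eqref{RS}, it is thus enough to prove that if $R=R_I$ is tame, then so is $S=S_I$.

For $n\geq1$ let $P_n$ be the spectral projection of $R^{-1/2}(S-R)R^{-1/2}$ for the interval $(2^{n-1},2^n]$. Then
\[ S\preceq2R+\sum_n2^nR^{1/2}P_nR^{1/2},\qquad\sum_nn\rk P_n\leq C\Phi. \]
Let $R\preceq G=\sum G_j$ as in the definition, and $U_j=G_j^{1/2}G^{-1}R^{1/2}$. We have $R^{1/2}=\sum G_j^{1/2}U_j$ and $\sum U_j^*U_j\preceq\id$. Write $R^{1/2}=V_n+V_n'$, where
\[ V_n=\sum_jG_j^{1/2}\mathbf 1_{\{G_j\leq2^n\}}U_j,\qquad V_n'=\sum_jG_j^{1/2}\mathbf 1_{\{G_j>2^n\}}U_j. \]
Then $V_nV_n^*\preceq m2^n\id$ and $V_n'V_n'^*\preceq\sum_jG_j\mathbf 1_{\{G_j>2^n\}}$. Consequently
\[ \sum_n2^nR^{1/2}P_nR^{1/2}\preceq2\sum_n2^nV_nP_nV_n^*+2\sum_n2^nV_n'V_n'^*\preceq2G_0+4\sum_jG_j^2, \]
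where $G_0=\id+\sum_n2^nV_nP_nV_n^*$ acts on $E_I$. By \eqref{logdet},
\[ \log\det G_0\leq\sum_n\rk P_n\,\log(1+m4^n)\leq C\Phi, \]
so $S$ is tame.

Now let $R=R_{[k]}$, and let $T=\id+AR^{-1}A^*$, which acts on $E_d$. We have $\log\det T=\log\det S_{[k]}-\log\det R\leq C\Phi$. Seeing $A$ as a vector of $E_{[d]}$,
\[ \sca{(R\otimes T)^{-1}A,A}=\tr(\id-T^{-1})\leq\log\det T\leq C\Phi. \]
Since $R$ is tame, \eqref{amgm} gives $R\otimes T\preceq G=G_1+\dots+G_m$ with $m\leq C$, where each $G_j$ satisfies \eqref{tame} and acts on one of the spaces $E_J$ or on $E_d$. Let $A_j=G_jG^{-1}A$. Then
\[ A=\sum_jA_j,\qquad\sum_j\sca{G_j^{-1}A_j,A_j}=\sca{G^{-1}A,A}\leq C\Phi. \]
View $A_j$ as a linear map with values in the space on which $G_j$ acts. Its singular values are the $s^J_l(A_j)$, with $J=[k]$ if this space is $E_d$. By \eqref{logdet},
\[ \log\det(\id+A_jA_j^*)\leq\log\det(G_j+A_jA_j^*)\leq\log\det G_j+\sca{G_j^{-1}A_j,A_j}\leq C\Phi. \]
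It remains to add up the $A_j$ which correspond to the same $J$. This costs a factor $m$ at most, by \eqref{logdet} and the inequality $(\sum A_j)(\sum A_j)^*\preceq m\sum A_jA_j^*$.
\end{proof}

\section{Proof of the trace estimate}

We first bound $\rho(A)$ from below when $A$ dominates a well spread tensor on the solutions of a nearly orthonormal system of multilinear equations. We then build such a system from a minimizer.

\subsection{Systems of multilinear equations}

\begin{definition}
A \emph{system} for $A$ consists of Euclidean spaces $F_1,\dotsc,F_k$, linear maps $\pi_i\colon F_i\to E_i$ with $\norm{\pi_i}\leq1$, positive operators $Q_I$ on $F_I$, and a linear map $B$ from $F_{[k]}$ to a Euclidean space, such that for all $z\in F_1\times\dotsb\times F_k$,
\begin{equation}\label{system}
Q_Iz_I=0\text{ for all }I\quad\Longrightarrow\quad\abs{Bz_{[k]}}\leq\abs{A(\pi_1z_1\otimes\dotsb\otimes\pi_kz_k)}.
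\end{equation}
Its \emph{defect} is $\DD=\sum_J\DD_J$, where
\[ M_J=\sum_{I\supsetneq J}\tr_{I\setminus J}Q_I+\tr_{[k]\setminus J}(B^*B),\qquad N_J=Q_J+M_J,\qquad
\DD_J=\abs{N_J}^2-2\tr Q_J+\rk Q_J. \]
\end{definition}

If $\Pi_J$ is the orthogonal projection onto the range of $Q_J$, then
\begin{equation}\label{defect}
\DD_J=\abs{Q_J-\Pi_J}^2+2\tr(Q_JM_J)+\abs{M_J}^2\geq\abs{M_J}^2.
\end{equation}
Notice that the number of equations does not appear in the next lemma, except through the defect.

\begin{lemma}\label{systems}
Every system for $A$ satisfies $\abs B^2\leq3^k\bigl(\rho(A)+\DD\bigr)$.
\end{lemma}

\begin{proof}
We use induction on $k$, starting from $k=0$, where \eqref{system} reads $\abs B\leq\abs A$. Let $k\geq1$. We write $1$ for $\{1\}$, and $J1$ for $J\cup\{1\}$, where $J$ is now a non-empty subset of $\{2,\dotsc,k\}$.

Let $V$ be a subspace of $E_1$, let $U=\ker Q_1\cap\pi_1^{-1}(V)$, let $P$ be the orthogonal projection onto $U^\perp$, and put
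\[ \ell=\tr(PM_1)=\sum_J\tr(PQ_{J1})+\tr(PB^*B). \]
We have $PQ_1=Q_1$ and $\rk P\leq\rk Q_1+\codim V$. Expanding $\abs{N_1-P}^2\geq0$, we get
\begin{equation}\label{loss}
2\ell\leq\DD_1+\codim V.
\end{equation}

Let $z$ be a standard Gaussian vector of $U$, so that $Y=\pi_1z$ is admissible for $V$. If $N$ is a positive operator on $F_{J1}$, let $N[z]$ be the operator on $F_J$ with quadratic form $u\mapsto\sca{N(z\otimes u),z\otimes u}$. The operators
\[ Q_J'=Q_J+Q_{J1}[z],\qquad B'=B(z\otimes\cdot) \]
form a system for $\sca{A,Y}$. Indeed $Q_1z=0$, and by positivity $Q_J'u=0$ implies $Q_Ju=0$ and $Q_{J1}(z\otimes u)=0$. Clearly
\begin{equation}\label{Bprime}
\esp\abs{B'}^2=\abs B^2-\tr(PB^*B)\geq\abs B^2-\ell.
\end{equation}

Let us estimate the defect $\DD'$ of the new system. From the definitions,
\[ N_J'=N_J-\tr_1N_{J1}+N_{J1}[z],\qquad\esp N_{J1}[z]\preceq\tr_1N_{J1}\preceq M_J. \]
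In particular $0\preceq\esp N_J'\preceq N_J$. Let $(e_a)$ be an orthonormal basis of $U$, and $T_a=N_{J1}^{1/2}(e_a\otimes\cdot)$, so that $N_{J1}[z]=\sum_{a,b}\sca{z,e_a}\sca{z,e_b}T_a^*T_b$. By Wick's formula
\[ \esp\abs{N_J'-\esp N_J'}^2=\sum_{a,b}\abs{T_a^*T_b}^2+\sum_{a,b}\tr\bigl((T_aT_b^*)^2\bigr). \]
The first sum is at most $\abs{N_{J1}}^2$. The second one is at most
$\sum_{a,b}\abs{T_aT_b^*}^2=\abs{\sum_aT_a^*T_a}^2\leq\abs{M_J}^2$. With \eqref{defect}, this shows that
\[ \esp\abs{N_J'}^2\leq\abs{N_J}^2+\abs{N_{J1}}^2+\DD_J. \]
Moreover $\rk Q_J'\leq\rk Q_J+\rk Q_{J1}$ and $\esp\tr Q_J'=\tr Q_J+\tr Q_{J1}-\tr(PQ_{J1})$. Hence
\[ \esp\DD_J'\leq2\DD_J+\DD_{J1}+2\tr(PQ_{J1}). \]
Summing over $J$ and using \eqref{loss}, we obtain $\esp\DD'\leq2\DD+\codim V$. Together with \eqref{loss}, \eqref{Bprime} and the induction hypothesis, this gives
\begin{align*}
\abs B^2&\leq\tfrac12(\DD+\codim V)+3^{k-1}\bigl(\esp\rho(\sca{A,Y})+2\DD+\codim V\bigr)\\
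&\leq3^k\bigl(\codim V+\esp\rho(\sca{A,Y})+\DD\bigr).
\end{align*}
As $V$ is arbitrary, the lemma is proved.
\end{proof}

\subsection{The optimality conditions}

Fix a minimizer in \eqref{Phi}. Until the end of the proof, the constants $C$ do not depend on $\tau$. Let
\[ \Delta_I=R_I^{-1}-S_I^{-1}\succeq0,\qquad r_I=\tr(\Delta_IR_I)=\tr\bigl(S_I^{-1}(S_I-R_I)\bigr). \]
We have to bound $r=r_{[k]}$. For $J\subsetneq I$, define a positive operator on $E_J$ by
\[ \Gamma_{I,J}=\tr_{I\setminus J}\bigl((S_J\otimes S_{I\setminus J})^{1/2}\Delta_I(S_J\otimes S_{I\setminus J})^{1/2}\bigr). \]
By \eqref{RS} we have $\tr\Gamma_{I,J}\leq r_I$.

\begin{lemma}\label{optimal}
For all $J\subsetneq I$ we have $\abs{\Gamma_{I,J}}^2\leq C\tau r$.
\end{lemma}

\begin{proof}
Let $J\neq[k]$, and move $H_J$ in the direction $\dot H=S_J^{1/2}\Theta S_J^{1/2}$. Then $R_J$ is unchanged and $\dot S_J=\dot H$, while $\dot R_I=\dot S_I=\dot H\otimes S_{I\setminus J}$ for $I\supsetneq J$. The other operators do not move. So the derivative of the sum in \eqref{Phi} is
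\[ w_J\tr\Theta-\sum_{I\supsetneq J}w_I\tr(\Gamma_{I,J}\Theta), \]
and it is non-negative in every allowed direction. All positive $\Theta$ are allowed, hence
\[ \norm{\Gamma_{I,J}}\leq w_J/w_I. \]
The direction $\dot H=R_J-S_J$ is allowed too. For this choice $0\preceq-\Theta\preceq\id$ and $\tr\Theta=-r_J$, so
\[ w_Jr_J\leq\sum_{I\supsetneq J}w_Ir_I. \]
By downward induction, $w_Ir_I\leq Cr$ for all $I$. Since $w_J\leq\tau w_I^2$ when $J\subsetneq I$,
\[ \abs{\Gamma_{I,J}}^2\leq\norm{\Gamma_{I,J}}\tr\Gamma_{I,J}\leq\frac{w_J}{w_I}r_I\leq\tau w_Ir_I\leq C\tau r.\qedhere \]
\end{proof}

\subsection{Construction of the system}

Let $n$ be a large integer. For $I\neq[k]$ fix an orthonormal basis $(e_{I,a})_a$ of $E_I$. Let $F_i$ be the Euclidean space with orthonormal basis $(f_{i,I,a,l})$, where $i\in I\neq[k]$, $a\leq\dim E_I$ and $l\leq n$. For $I\neq[k]$, define $y_I\colon F_I\to E_I$ through its adjoint:
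\[ y_I^*e_{I,a}=\frac1{\sqrt n}\sum_{l=1}^n\bigotimes_{i\in I}f_{i,I,a,l}. \]
If $\PP\neq\{[k]\}$ is a partition of a set $I\subset[k]$, let $y_\PP=\bigotimes_{J\in\PP}y_J$, a map from $F_I$ to $E_I$. These maps have the following two properties.
\begin{itemize}
\item[(a)] For partitions $\PP,\QQ$ of the same set, $y_\PP y_\QQ^*$ is the identity if $\PP=\QQ$, and $0$ otherwise.
\item[(b)] If $J\subset I$ is not a union of blocks of $\PP$, then $\norm{\tr_{I\setminus J}(y_\PP^*y_\PP)}\to0$ as $n\to\infty$.
\end{itemize}
The first one is clear. In (b), the partial trace is a tensor product over the blocks $J'$ of $\PP$. A block which is cut by $J$ contributes $1/n$ times an orthogonal projection, and any other block contributes a factor of norm at most $\dim E_{J'}$.

For $I\neq[k]$ let
\[ \xi_I=\sum_\PP\Bigl(\bigotimes_{J\in\PP}H_J^{1/2}\Bigr)y_\PP, \]
the sum being over all partitions of $I$. For $\card I\geq2$, including $I=[k]$, let $\xi_I^\circ$ be the same sum restricted to the partitions with at least two blocks. By (a),
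\[ \xi_I\xi_I^*=S_I,\qquad\xi_I^\circ\xi_I^{\circ*}=R_I. \]
In particular $v_I=S_I^{-1/2}\xi_I$ satisfies $v_Iv_I^*=\id$. For $2\leq\card I<k$ put
\[ T_I=\id+H_I^{1/2}R_I^{-1}H_I^{1/2},\qquad K_I=T_I^{-1/2}\bigl(y_I-H_I^{1/2}R_I^{-1}\xi_I^\circ\bigr),\qquad Q_I=K_I^*K_I, \]
and let $Q_I=0$ for the other sets $I$. Using (a) for the first two identities and Woodbury's formula for the third one, we have
\begin{equation}\label{K}
K_IK_I^*=\id,\qquad K_I\xi_I^*=0,\qquad R_I^{-1}H_I^{1/2}T_I^{-1}H_I^{1/2}R_I^{-1}=\Delta_I.
\end{equation}
Lastly let $\eta^2=3^{-k}/4$ and
\[ \pi_i=H_{\{i\}}^{-1/2}y_{\{i\}},\qquad B=\eta\,\Delta_{[k]}^{1/2}\,\xi^\circ_{[k]}. \]
Then $\norm{\pi_i}\leq1$ and $\abs B^2=\eta^2r$.

\medskip
\noindent\emph{This is a system for $A$.} Assume that $Q_Iz_I=0$ for all $I$, and let $x_i=\pi_iz_i$. We claim that
\[ y_Iz_I=H_I^{1/2}x_I\quad(I\neq[k]),\qquad\xi_I^\circ z_I=R_Ix_I\quad(\card I\geq2). \]
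The first identity is clear for singletons. If it holds for the proper subsets of $I$, then the second one holds for $I$, by the definitions of $\xi_I^\circ$ and $R_I$. If $I\neq[k]$, the equation $K_Iz_I=0$ then gives the first identity for $I$. This proves the claim. Dropping the index $[k]$ from the operators, we get
$\abs{Bz_{[k]}}^2=\eta^2\sca{R\Delta Rx_{[k]},x_{[k]}}$, and \eqref{system} follows from
\[ R\Delta R=H-HS^{-1}H\preceq H=A^*A. \]

\noindent\emph{Its defect is small.} The operator $BB^*=\eta^2\Delta^{1/2}R\Delta^{1/2}$ has norm at most $\eta^2$ and trace $\eta^2r$, so
\begin{equation}\label{topdefect}
\DD_{[k]}=\abs{B^*B}^2\leq\eta^4r.
\end{equation}
Let $J\subsetneq I$. For a linear map $K$ from $F_I$ to $E_I$, let $K^J$ be the same tensor seen as a map from $F_J$ to $E_I\otimes F_{I\setminus J}$, so that $\tr_{I\setminus J}(K^*K)=(K^J)^*K^J$. The maps $y_I$ and $\xi_I^\circ-\xi_J\otimes\xi_{I\setminus J}$ involve only partitions to which (b) applies, with coefficients that do not depend on $n$. Therefore, up to errors which tend to $0$ in operator norm, $K_I^J$ (if $I\neq[k]$) and $B^J$ (if $I=[k]$) are equal to
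\[ -\bigl(T_I^{-1/2}H_I^{1/2}R_I^{-1}(\xi_J\otimes\xi_{I\setminus J})\bigr)^J\qquad\text{and}\qquad\eta\bigl(\Delta_I^{1/2}(\xi_J\otimes\xi_{I\setminus J})\bigr)^J, \]
respectively. The Hilbert--Schmidt norms of all these maps stay bounded as $n\to\infty$. Also, since $v_{I\setminus J}v_{I\setminus J}^*=\id$,
\[ \tr_{I\setminus J}\bigl((\xi_J\otimes\xi_{I\setminus J})^*\Delta_I(\xi_J\otimes\xi_{I\setminus J})\bigr)=v_J^*\Gamma_{I,J}v_J. \]
Using \eqref{K} and the inequality $\abs{K^*K-K'^*K'}\leq\norm{K-K'}(\abs K+\abs{K'})$, we conclude that for $J\neq[k]$
\[ \abs{M_J-v_J^*\Gamma_Jv_J}\to0,\qquad\text{where}\quad\Gamma_J=\sum_{J\subsetneq I\subsetneq[k]}\Gamma_{I,J}+\eta^2\Gamma_{[k],J}. \]
By \eqref{K} again, $Q_J$ is an orthogonal projection, its rank does not depend on $n$, and $Q_Jv_J^*=0$. So \eqref{defect} shows that $\DD_J\to\abs{\Gamma_J}^2$, and this limit is at most $C\tau r$ by Lemma~\ref{optimal}.

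\medskip
We now apply Lemma~\ref{systems} and let $n\to\infty$. Taking \eqref{topdefect} into account, we obtain
\[ \eta^2r\leq3^k\bigl(\rho(A)+\eta^4r+C\tau r\bigr). \]
Choose $\tau$, depending only on $d$, such that $C\tau\leq\eta^4$. Since $2\cdot3^k\eta^4=\eta^2/2$, this yields $r\leq8\cdot9^k\rho(A)$, which proves Lemma~\ref{key}.\qed

\begin{thebibliography}{99}
\bibitem{akz} K.~Adiprasito, D.~Kazhdan and T.~Ziegler, On the Schmidt and analytic ranks for trilinear forms, arXiv:2102.03659.
\bibitem{ah} T.~Ananyan and M.~Hochster, Small subalgebras of polynomial rings and Stillman's conjecture, \emph{J. Amer. Math. Soc.} 33 (2020).
\bibitem{bl} B.~Baily and A.~Lampert, Strength is bounded linearly by Birch rank, arXiv:2410.00248.
\bibitem{ball} K.~Ball, Logarithmically concave functions and sections of convex sets in $\R^n$, \emph{Studia Math.} 88 (1988).
\bibitem{cw} A.~Carbery and J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).
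\bibitem{cy} Q.~Chen and K.~Ye, Partition rank and analytic rank over finite field, arXiv:2611.30721.
\bibitem{cm} A.~Cohen and G.~Moshkovitz, Partition and analytic rank are equivalent over large fields, \emph{Duke Math. J.} 172 (2023).
\bibitem{derksen} H.~Derksen, The $G$-stable rank for tensors and the cap set problem, \emph{Algebra Number Theory} 16 (2022).
\bibitem{gm} I.~Glazer and D.~Mikulincer, Anti-concentration of polynomials: dimension-free covariance bounds and decay of Fourier coefficients, \emph{J. Funct. Anal.} 283 (2022).
\bibitem{gw} W.~T.~Gowers and J.~Wolf, Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$, \emph{Geom. Funct. Anal.} 21 (2011).
\bibitem{hmp} R.~Herry, D.~Malicet and G.~Poly, Superconvergence phenomenon in Wiener chaoses, arXiv:2303.02628.
\bibitem{hp} X.~Hu and G.~Paouris, Small ball probabilities for simple random tensors, arXiv:2403.20192.
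\bibitem{jones} C.~Jones, Regularity lemma for Gaussian polynomials, arXiv:2610.16180.
\bibitem{kane} D.~M.~Kane, A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions, arXiv:1204.0543.
\bibitem{kl} B.~Klartag and J.~Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, \emph{Geom. Funct. Anal.} 35 (2025).
\bibitem{latala} R.~Lata{\l}a, Estimates of moments and tails of Gaussian chaoses, \emph{Ann. Probab.} 34 (2006), 2315--2331.
\bibitem{lehec} J.~Lehec, Moments of the Gaussian chaos, in \emph{S\'eminaire de Probabilit\'es XLIII}, Lecture Notes in Math. 2006, Springer, 2011; arXiv:1011.2139.
\bibitem{lovett} S.~Lovett, The analytic rank of tensors and its applications, \emph{Discrete Anal.} (2019), paper no.~7.
\bibitem{mourtada} J.~Mourtada, Quantitative characterization of Gaussian small ball probabilities, arXiv:2611.17071.
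\bibitem{naslund} E.~Naslund, The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$, \emph{J. Combin. Theory Ser. A} 174 (2020).
\end{thebibliography}

\end{document}
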